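# Some, best and worst Nash equilibria in dynamic network congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network congestion game, $n$ players move synchronously from a common source to a common target. They choose their edges one at a time, and pay for each edge according to the number of players crossing it at the same step. Bertrand, Markey, Sadhukhan and Sankur introduced these games, with $n$ in binary and piecewise-affine costs. They showed that a pure Nash equilibrium can be found in pseudo-polynomial time, and that the costs of the best and worst ones can be computed in exponential space.

We determine the complexity of all three tasks, for pure history-dependent strategies. *Some* equilibrium can be computed in polynomial space, and finding the social cost of an equilibrium, no matter which, is PSPACE-hard. The threshold problems for the *best* equilibrium and the price of stability are NEXPTIME-complete. Those for the *worst* equilibrium and the price of anarchy are EXPSPACE-complete, already for affine costs (edges of cost zero being allowed). With piecewise-affine costs, it is EXPSPACE-hard to approximate the price of anarchy within any constant factor.

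## 1 Introduction

Congestion games describe selfish agents who share resources whose cost grows with their load [14]. Three computational questions are asked about any class of such games. How hard is it to find an equilibrium? How hard is it to evaluate the best one, which gives the price of stability? And how hard is it to evaluate the worst one, which gives the price of anarchy?

**Network congestion games.** In the classical model each player picks a path once and for all. If the players share their source and target, an equilibrium is found in polynomial time by a minimum-cost flow computation [8]. Finding a best or a worst equilibrium is NP-hard [15], and both threshold problems are in NP.

**Dynamic network congestion games.** In the dynamic network congestion games (dynamic NCGs) of Bertrand, Markey, Sadhukhan and Sankur [4], only simultaneous users of an edge congest it, and players may react to what they observe. It can then pay to go around a cycle, and an equilibrium can be sustained by threats. The authors of [4] argue for computing the prices of anarchy and stability of a given game, as opposed to bounding them over a class of games, and they give an exponential-space algorithm for this. They prove no lower bound for any equilibrium problem.

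There is reason to suspect that exponential space is wasteful. The players are interchangeable, so the number of players in each state, which takes polynomially many bits, determines the rest of the game. We show that for the price of anarchy exponential space is nevertheless needed.

**Our contributions.** We work in the model of [4]: pure strategies, one source and one target, non-decreasing piecewise-affine costs, and a number of players written in binary.

| Task | Upper bound in [4] | This paper |
|---|---|---|
| social cost of some equilibrium | pseudo-polynomial time | polynomial space, PSPACE-hard (Theorem 3) |
| best equilibrium, price of stability | EXPSPACE | NEXPTIME-complete (Theorem 13) |
| worst equilibrium, price of anarchy | EXPSPACE | EXPSPACE-complete (Theorem 8) |

The first lower bound applies to all equilibria of the constructed game at once. Threats enlarge the set of equilibria, and one might hope that the larger set contains an easy member. We build a game in which every equilibrium carries out a given polynomial-space computation. Each step is enforced by a deviation so short that the other players cannot punish it effectively.

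The lower bound for the worst equilibrium rests on a different observation. Players who stand in the same state can still differ in what the equilibrium will make them pay later. If a player can only be punished by those who stay with it, the players who owe the most must move on first. This orders an anonymous crowd, and turns it into a tape with exponentially many cells. The reduction needs only affine costs, some of them zero. With step functions it also rules out approximating the price of anarchy.

The same tape gives the lower bound for the best equilibrium. There it cannot be used for doubly-exponentially many steps: we prove that every equilibrium can be shortened to exponential length without making any player worse off. So the two prices have different complexities, unless NEXPTIME = EXPSPACE.

**Comparison with related work.** The closest works are [4] and its extension to timed networks by Goeminne, Markey and Sankur [9], who also obtain exponential-space upper bounds. We use the potential function and the characterization of equilibrium outcomes from [4]. Our shortening lemma adapts the argument used there to bound the length of social optima. Step-by-step choices are also studied in [1] for resource allocation and in [12] for routing with queues, with different costs and explicitly listed players. Whether threats make equilibria easier to find has been asked for repeated games: they do for two players [13], while the problem is PPAD-hard for three [5].

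Our reductions start from known sources of hardness. Lemma 4 follows the method of Göller and Lohrey [10], who combine Chinese remaindering with the serializability of PSPACE [2, 6]. We include a proof, based on the register programs of Ben-Or and Cleve [3]. The other two reductions start from tiling problems [7].

## 2 Preliminaries

### 2.1 Dynamic network congestion games

An *arena* is a finite directed graph $(V,E)$ with two distinguished states $\mathsf{src}$ and $\mathsf{tgt}$. Each edge $e$ has a non-decreasing, piecewise-affine cost function $f_e\colon\mathbb N\to\mathbb N$, described in binary. The target is reachable from every state, and its only outgoing edge is a loop of cost $0$. A *dynamic NCG* consists of an arena and a number $n$ of players, in binary.

A *configuration* gives the state of each player. At time $0$ all players are in $\mathsf{src}$. Between times $t$ and $t+1$ each player crosses an edge $e$ and pays $f_e(x)$, where the *load* $x$ is the number of players crossing $e$ in that step. The *cost* of a player is the sum of its payments, or $+\infty$ if it never reaches $\mathsf{tgt}$. Its *debt* at time $t$ is the part of its cost paid from time $t$ on. The *social cost* is the sum of the players' costs.

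An edge is *free* if its cost function is $0$. A cost function is *affine* if it is $x\mapsto ax+b$ with $a,b\in\mathbb N$. We write $\mathrm{step}_k(a,b)$ for the function equal to $a$ when $x\le k$ and to $b$ when $x>k$. Each construction has a prohibitive cost $M$, and we let $\mathrm{cap}_k=\mathrm{step}_k(0,M)$.

### 2.2 Social optima and equilibria

A *strategy* maps each finite history of configurations to an edge available to the player. It is *blind* if it follows a fixed path. A profile of strategies determines one play, its *outcome*. It is a *Nash equilibrium* (NE) if no player can lower its cost by changing only its own strategy.

Let $\mathsf{opt}$ be the least social cost of a play. Let $\mathsf{best}$ and $\mathsf{worst}$ be the least and the greatest social cost of an NE. The *price of stability* is $\mathsf{best}/\mathsf{opt}$, and the *price of anarchy* is $\mathsf{worst}/\mathsf{opt}$.

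The *value* $\mathrm{val}_{i,c}$ is the supremum, over the strategies of the other players, of the least cost that Player $i$ can achieve against them from configuration $c$. We use the following results.

**Theorem 1** ([4, Sections 3 and 4]).

1. *For a profile of blind strategies reaching $\mathsf{tgt}$, let $\psi$ be the sum, over all steps and edges $e$, of $f_e(1)+\dots+f_e(x)$, where $x$ is the load of $e$ in that step. When one player changes its path, $\psi$ changes by as much as that player's cost. A blind profile with no profitable blind deviation is an NE.*
2. *A play in which all players reach $\mathsf{tgt}$ is the outcome of an NE if, and only if, the following holds for every Player $i$, time $t$ and edge $e$ available to $i$ at time $t$. If $i$ takes $e$ while the others move as in the play, so that $i$ pays $w$ and configuration $c$ is reached, then the debt of $i$ at time $t$ in the play is at most $w+\mathrm{val}_{i,c}$.*
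3. *The number $\mathsf{opt}$ and each value $\mathrm{val}_{i,c}$ can be computed in exponential time. The numbers $\mathsf{best}$ and $\mathsf{worst}$ can be computed in exponential space.*

**Remark 2.** Our lower bounds use the definition of an NE in the following form. Suppose that a player follows the outcome until time $t$ and then deviates. At time $t+1$ the other players are still where the outcome puts them. What the deviator pays from time $t$ on is at least its debt at time $t$ in the outcome. Since strategies are pure, the deviator may choose each move knowing the moves that the others make in the same step.

## 3 Computing some Nash equilibrium

An equilibrium may take exponentially many bits to write down. We therefore state the lower bound for a short piece of information about it, its social cost.

**Theorem 3.**

1. *Given a dynamic NCG, one can print an NE (one path per player) and its social cost using polynomial work space.*
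2. *Given a quantified Boolean formula $\Phi$, one can compute in polynomial time a dynamic NCG and an integer $B$ with the following property. If $\Phi$ is true, every NE has social cost less than $B$. If $\Phi$ is false, every NE has social cost at least $B$.*

The first part follows by minimizing $\psi$, and is proved in Appendix A. This section proves the second part.

### 3.1 Periodic graphs

A *periodic graph* has a finite set $Q$ of vertices and a finite set $F$ of arcs, possibly parallel. It has an initial vertex $q_0$ with no incoming arc, and two *terminal* vertices $q_{\rm yes},q_{\rm no}$ with no outgoing arc. Each arc $\alpha$ has a period $p_\alpha$, in unary, and a set of residues modulo $p_\alpha$. The arc is *open* in phase $j\in\mathbb N$ if $j \bmod p_\alpha$ is in that set, and *closed* otherwise.

We require that in each phase every non-terminal vertex has exactly one open outgoing arc. The *run* $q_0,q_1,\dots$ leaves $q_j$ by the arc that is open in phase $j$.

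**Lemma 4.** *Given $\Phi$, one can compute in polynomial time a periodic graph and an integer $T\ge1$, in binary, such that $q_T=q_{\rm yes}$ if $\Phi$ is true and $q_T=q_{\rm no}$ otherwise.*

The proof is in Appendix A.

### 3.2 The arena

One player, the *walker*, will follow the run, taking three steps per phase. Each arc has a *clock*, which releases one player per phase. If the arc is closed, that player congests the arc and then leaves through an outlet. If the arc is open, that player congests the outlet, so that the walker cannot use it.

It remains to keep the walker going, whatever it is threatened with. For this it has a side exit, which it shares with a slowly draining *reservoir* of players. The side exit gets cheaper in every phase, and reservoir players commit to it one phase in advance. Going on for one more phase is then always better than stopping.

Let $k=|F|$, and set
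$$\mu=2k+4,\qquad m=(\mu+3)T,\qquad n=m^2+kT+1,$$
$$\Lambda=n^2,\qquad \Delta=4\Lambda,\qquad W=3\Delta,\qquad M=TW.$$
The arena has the following parts. Edges whose cost is not given are free.

- **Track.** The vertices of $Q$ are states. Each arc $\alpha$ from $q$ to $q'$ gives three states $a_\alpha,b_\alpha,o_\alpha$ and the edges
$$q\to a_\alpha\to b_\alpha\to q',\qquad b_\alpha\to o_\alpha\to\mathsf{tgt}.$$
The *gate* $a_\alpha\to b_\alpha$ and the *outlet* $o_\alpha\to\mathsf{tgt}$ cost $\mathrm{step}_1(0,\Delta)$. The edge $b_\alpha\to q'$ costs $1$. There is a free edge $q_{\rm yes}\to\mathsf{tgt}$, and an edge $q_{\rm no}\to\mathsf{tgt}$ of cost $\Lambda$.
- **Side exit.** Each non-terminal $q\ne q_0$ has an edge of cost $2\Lambda$ to a state $z$. The edge $z\to\mathsf{tgt}$ costs $x\mapsto x$.
- **Clocks.** Each arc $\alpha$ has a cycle through states $u_{\alpha,i}$, for $i\in\mathbb Z/3p_\alpha\mathbb Z$. The edges $u_{\alpha,3j+2}\to u_{\alpha,3j+3}$ cost $W$. If $\alpha$ is closed in phase $j$, there is an edge $u_{\alpha,3j}\to a_\alpha$. If it is open, there is an edge $u_{\alpha,3j+2}\to o_\alpha$. Both kinds of edges cost $\mathrm{cap}_1$.
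- **Reservoir.** There is a cycle $r_0\to r_1\to r_2\to r_0$, whose first edge costs $\mu$, and a path $r_0\to y_1\to y_2\to y_3\to z$.
- **Entries.** From $\mathsf{src}$ there are edges to $q_0$ (cost $\mathrm{cap}_1$), to each $u_{\alpha,0}$ (cost $\mathrm{cap}_T$), and to $r_0$ (cost $\mathrm{cap}_{m^2}$).

Phase $j$ starts at time $t_j=3j+1$. Players can be in $Q$ or in $r_0$ only at these times. In each phase, the players in a clock have exactly one opportunity to leave it.

### 3.3 Outcomes of Nash equilibria

Fix an arbitrary NE. The statements below concern its outcome.

**Lemma 5.** *One player enters $q_0$, $T$ players enter each clock, and $m^2$ players enter the reservoir. In each phase $j<T$, exactly one player leaves each clock.*

*Proof.* We first show that every player can achieve a cost below $M$. The capacities of the entries add up to $n$, so the other players leave room on some entry. The player takes that entry.

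- From $q_0$, it crosses a gate and an outlet, paying at most $2\Delta$.
- From $r_0$, it goes to $z$ at once, paying at most $n$.
- In a clock there are at most $T-1$ other players, and each leaves at most once. So in one of the first $T$ phases none of them leaves. The player leaves in the first such phase and takes the outlet, paying at most $(T-1)W+2\Delta<M$.

Hence nobody pays $M$. This gives the three populations, and shows that at most one player leaves a clock per phase. Suppose that nobody leaves some clock in a phase $j<T$. A player who is still in that clock then pays at least $W$ more, whereas leaving would cost it at most $2\Delta<W$. This is a contradiction. ∎

Let $x_j$ be the number of players who move from $r_0$ to $y_1$ at time $t_j$.

**Lemma 6.** *Each reservoir player pays at most $(\mu+2)m$. Moreover, $x_j\ge1$ for some $j\ge T$.*

*Proof.* A reservoir player can stay in the cycle until the first phase in which at most $m$ others leave it, and leave then. It waits for fewer than $m$ phases. It then meets a load of at most $m+1+(kT+1)\le 2m$ on $z\to\mathsf{tgt}$. This proves the first claim.

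A player leaving in phase $j$ pays at least $x_j$, so $x_j\le(\mu+2)m$. Since $T(\mu+2)m<m^2$, some player leaves after the first $T$ phases. ∎

**Lemma 7.** *For $0\le j\le T$, at time $t_j$ the walker is in $q_j$, and no other player is in $Q$.*

*Proof.* The claim holds for $j=0$. Assume that it holds up to some $j<T$.

We use two observations. First, in any play, a player who is in $z$ at time $t_{i+1}+1$ was in $y_1$ or in some $a_\alpha$ at time $t_i+1$. Second, for $i\le j$, the outcome has at most $k$ players other than the walker in the states $a_\alpha$ at time $t_i+1$. This follows from the induction hypothesis and Lemma 5.

*The side exit gets cheaper.* Let $j\ge1$. By Lemma 6 there is a least $j'\ge j$ with $x_{j'}\ge1$, and then $x_{j'}\ge x_j$. A player who leaves the reservoir in phase $j'$ has debt at least $\mu+x_j$ at time $t_{j-1}$. By the two observations, leaving at time $t_{j-1}$ would cost it at most $(x_{j-1}+1)+(k+1)$. Therefore
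$$x_{j-1}\ \ge\ x_j+k+2. \tag{1}$$

*The walker has a safe option.* Let $\alpha$ be the open arc leaving $q_j$. At time $t_j$ the walker can move to $a_\alpha$, where it is alone, and reach $q_{j+1}$ at cost $1$. It can then finish through $z$, or directly if $q_{j+1}$ is terminal. By the two observations, it meets a load of at most $x_j+k+1$ on $z\to\mathsf{tgt}$, however the others react. So its debt $D$ at time $t_j$ satisfies
$$D\le 2\Lambda+x_j+k+2 \qquad\text{and}\qquad D\le 2\Lambda+n+1<\Delta. \tag{2}$$

*The walker follows the run.* Moving to $z$ at time $t_j$ is possible only if $j\ge1$. It would cost $2\Lambda+x_{j-1}+1$, which (1) and (2) exclude. On the gate of a closed arc, the walker would meet the player released by the clock of that arc and pay $\Delta$, which (2) excludes. So it crosses the gate of $\alpha$. On the outlet of $\alpha$ it would meet the player released by the clock of $\alpha$, and again pay $\Delta$. Hence it moves on to $q_{j+1}$.

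*Nobody else enters $Q$.* Any other player in a state $b_\beta$ at time $t_j+2$ was released by the clock of a closed arc $\beta$, and is alone there. No other player can reach $o_\beta$ in the next step. So the outlet costs this player $0$, while moving to $Q$ costs at least $1$. It takes the outlet. ∎

*Proof of Theorem 3(2).* By Lemma 5 and the proof of Lemma 7, the clock players pay only for waiting. Together they pay $C=kWT(T-1)/2$. The walker pays $T$ if $\Phi$ is true, and $T+\Lambda$ otherwise. By Lemma 6, the reservoir players together pay at most $m^2(\mu+2)m<\Lambda$. So $B=C+T+\Lambda$ has the required property. The arena has polynomial size, and all numbers have polynomially many bits. ∎

## 4 Worst Nash equilibria

**Theorem 8.**

1. *Given a dynamic NCG and an integer $B$, deciding whether $\mathsf{worst}\ge B$ is EXPSPACE-complete. So is deciding whether $\mathsf{worst}\ge r\cdot\mathsf{opt}$ for a given rational $r$. Both lower bounds hold for affine cost functions.*
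2. *For every integer $K\ge2$, it is EXPSPACE-hard to distinguish dynamic NCGs whose price of anarchy is at most $1+1/K$ from those where it is at least $K$. This reduction uses step functions, and its running time is polynomial in $\log K$.*

The upper bounds are Theorem 1(3). For the lower bounds we use tilings.

Let $\Theta$ be a finite set of *tiles*. Each tile $\tau$ has four colours $\mathrm{left}(\tau)$, $\mathrm{right}(\tau)$, $\mathrm{bot}(\tau)$ and $\mathrm{top}(\tau)$, taken from a set $\Gamma$ that contains white and black. A *tiling* is a rectangular array of tiles in which touching sides have the same colour, the top border is black, and the other three borders are white. The usual encoding of Turing machines, with one configuration per row, gives the following (see [7]). For the second item one applies it to a nondeterministic machine with an exponential clock.

**Fact 9.** *Let $\Theta$ and an integer $N\ge2$, in binary, be given.*

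1. *It is EXPSPACE-hard to decide whether there is a tiling of width $N$.*
2. *It is NEXPTIME-hard to distinguish the case where there is a tiling of width $N$ and height at most $N$ from the case where there is no tiling of width $N$.*

### 4.1 The core arena

A *crowd* of $N$ players will carry the vertical colours, one player per column. An *inspector* will name the tiles, row by row. In an extra last row, made of a new tile $\star$ with $\mathrm{bot}(\star)=\mathrm{top}(\star)=\star$, the crowd players will pay pairwise different amounts. The construction has parameters $M>\Omega\ge N$.

**The crowd.** The *crowd states* are $L_a$ and $R_a$ for $a\in\Gamma\cup\{\star\}$, $P_a$ for $a\in\Gamma$, and $H_\tau$ for $\tau\in\Theta\cup\{\star\}$. We write $L,R,P,H$ for the four sets of states. For all $a\in\Gamma\cup\{\star\}$ and $\tau\in\Theta\cup\{\star\}$ there are edges
$$L_a\to L_a,\qquad L_{\mathrm{bot}(\tau)}\to H_\tau\to R_{\mathrm{top}(\tau)},\qquad R_a\to R_a .$$
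There are also edges $R_a\to P_a\to L_a$ for $a\in\Gamma$, and an edge $P_{\rm black}\to L_\star$. The loop on $L_\star$ costs $1$, and the other edges are free.

**The inspector.** The *inspector states* are $s$, $e$, $e'$, $\mathit{fin}$, and $I_\tau$ for $\tau\in\Theta\cup\{\star\}$. They are joined by the following free edges, where $\tau,\tau'\in\Theta$:

- $s\to I_\tau$ if $\mathrm{left}(\tau)$ is white;
- $I_\tau\to I_{\tau'}$ if $\mathrm{right}(\tau)=\mathrm{left}(\tau')$;
- $I_\tau\to e$ if $\mathrm{right}(\tau)$ is white;
- $e\to e'\to s$, $\ s\to I_\star$, $\ I_\star\to I_\star$ and $I_\star\to\mathit{fin}$.

**Exits.** An *exit* $(S,U,f)$, where $S$ and $U$ are sets of states, consists of two new states $g,g'$ and the following edges:

- free edges $v\to g$ for $v\in S$, and a free edge $g\to g'$;
- a *last edge* $g'\to\mathsf{tgt}$, with cost function $f$;
- edges $u\to g'$ of constant cost $M$, for $u\in U$.

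Thus players in $U$ who see somebody in $g$ are just in time to join it on the last edge. The core has these exits:

- the *escape* $(L,\ L\cup H,\ x\mapsto x)$;
- the *door* $(\{R_\star\},\ \emptyset,\ x\mapsto x)$;
- the *final exit* $(\{\mathit{fin}\},\ \emptyset,\ f_{\rm fin})$;
- one exit $(\{v\},U,f_\theta)$ for each *test* $(U,\theta)$ of an inspector state $v$, as listed below.

| State | Tests |
|---|---|
| $s$ | $(L,N)$ |
| $I_\tau$, for $\tau\in\Theta\cup\{\star\}$ | $(\{H_\tau\},1)$ and $(L\cup R,\ N-1)$ |
| $e$ and $\mathit{fin}$ | $(R,N)$ |

The functions $f_\theta$ and $f_{\rm fin}$ are chosen later. They always satisfy
$$f_\theta(x)\ge\Omega\ \text{ for } x>\theta,\qquad f_{\rm fin}(x)\ge\Omega\ \text{ for } x\ge2. \tag{3}$$

**The hub.** There is one more state $Z$. It has an edge from every crowd state, a loop, and an edge to the state $g'$ of every exit. All these edges have constant cost $M$.

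The core is entered only through two *entries*, $\mathsf{src}\to s$ and $\mathsf{src}\to P_{\rm white}$. Section 5 reuses it with two changes: the edges between inspector states cost $1$, and the last edges of the tests lead to a state outside the core. Neither change affects Section 4.2.

### 4.2 Equilibria and tilings

A play is *regular* if it uses no edge of constant cost $M$, and at time $1$ exactly one player is in $s$ and exactly $N$ are in $P_{\rm white}$. If the inspector is in $v$ at time $t$, a test $(U,\theta)$ of $v$ is *passed* if at least $\theta$ players are in $U$ at time $t+1$.

In a regular play nobody is in $Z$. So Remark 2 gives the following.

> (†) A player who deviates from a regular outcome at time $t$ by entering an exit $(S,U,f)$ can be joined on its last edge only by players whom the outcome puts in $U\cup\{g\}$ at time $t+1$.

In particular, if a test $(U,\theta)$ fails, the inspector can take its exit and meet a load of at most $\theta$.

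**Lemma 10.** *Suppose that an NE has a regular outcome in which all tests are passed and the inspector takes the final exit. Then the rows named by the inspector form a tiling of width $N$.*

*Proof.* The path of the inspector consists of *ordinary rows* $s\,I_{\tau_1}\cdots I_{\tau_l}\,e\,e'$, with tiles in $\Theta$, followed by a *last row* $s\,I_\star\cdots I_\star\,\mathit{fin}$. Ordinary rows satisfy the horizontal constraints by construction.

Consider a row of either kind that starts at time $t$ and names $l$ tiles. The tests give the following.

- At time $t+1$ the whole crowd is in $L$.
- At time $t+1+i$, for $1\le i\le l$, one crowd player is in $H_{\tau_i}$ and the others are in $L\cup R$.
- At time $t+l+2$ the whole crowd is in $R$.

Nobody is in $P$ during this period, so nobody returns from $R$ to $L$. Each crowd player therefore visits $H$ exactly once, and $l=N$.

The player who visits $H_{\tau_i}$ starts the row with colour $\mathrm{bot}(\tau_i)$ and ends it with colour $\mathrm{top}(\tau_i)$. Between rows it keeps its colour, except that black may turn into $\star$. All players start the first row white. All start the last row with $\star$, so there is an ordinary row before it, which they all end black. It remains to prove that the players visit $H$ *in the same order in all ordinary rows*.

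Number the crowd players $1,\dots,N$ in the order in which they visit $H_\star$. Player $i$ pays $i-1$ on the loop of $L_\star$, and at least $1$ at the door. So its debt is at least $i$ throughout the ordinary rows.

Take a time $t$ in an ordinary row at which the set $X$ of players in $L$ is not empty. At time $t+1$ the players in $L\cup H$ are exactly those of $X$, and nobody is inside the escape. By (†), a player of $X$ who takes the escape at time $t$ pays at most $|X|$. Hence $i\le|X|$ for every $i\in X$, which means that
$$X=\{1,\dots,|X|\}.$$
So in every ordinary row the players leave $L$ in the order $N,N-1,\dots,1$. The vertical constraints follow. ∎

Conversely, a tiling of width $N$ defines a regular *canonical play* from time $1$ on. The inspector names the rows of the tiling from bottom to top, then names $N$ tiles $\star$, and takes the final exit. The crowd moves as described in the proof above. It visits $H$ in the order $N,\dots,1$ in ordinary rows, and in the order $1,\dots,N$ in the last row. Once the whole crowd is in $R_\star$, its members take the door one at a time. All tests are passed, and Player $i$ pays exactly $i$ from time $1$ on.

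**Lemma 11.** *There are strategies whose outcome from time $1$ on is the canonical play, and which have the following properties. No crowd player gains by deviating at a time $t\ge1$. If the inspector deviates at a time $t\ge1$, it pays at least $\Omega$ from then on.*

*Proof.* Let $t^*$ be the first time at which the whole crowd is in $R_\star$. From $t^*$ on the inspector has no choice left. A crowd player in $R_\star$, at any time, has debt $1$ and cannot finish for less. So we only need to consider a first deviation at a time $t<t^*$, made outside $R_\star$. At time $t+1$ all crowd players other than the deviator are in crowd states. A crowd player has debt at most $N$, so it gains nothing by ever using an edge of cost $M$.

*Suppose that the deviation enters an exit $(S,U,f)$.* The players in $U$ then move to $g'$.

- If the deviator is the inspector, the exit belongs to a test, and this test is passed. By (3) the inspector pays at least $\Omega$.
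- If the deviator is a crowd player, the exit is the escape. It pays $|X|$, where $X$ is the set of players in $L$ at time $t$. In the canonical play the debts of the players of $X$ are $1,\dots,|X|$, in the last row as well as in ordinary rows. So it does not gain.

*Suppose that the deviation does not enter an exit.* The other crowd players then move to $Z$, where they arrive at time $t+2$. The deviator cannot be in the state $g$ of an exit before that time. They wait in $Z$ until it is, and then move to $g'$ with it. A crowd player thus pays $N$ at the escape or the door. The inspector meets a load of $N+1$, and pays at least $\Omega$ by (3). A deviator who never reaches $\mathsf{tgt}$ pays $+\infty$. ∎

### 4.3 The price of anarchy

In both reductions $n=N+1$ and $f_{\rm fin}$ is the constant $\Omega$. Whatever the others do, a player can finish from $s$ at cost $\Omega$, through $I_\star$ and $\mathit{fin}$. It can finish from $P_{\rm white}$ at cost at most $n$, through the escape.

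*Proof of Theorem 8(1).* Let
$$\gamma=n^2,\qquad \Omega=\gamma n,\qquad M=5\Omega,\qquad f_\theta(x)=\gamma\,(x+N-\theta).$$
Then $f_\theta(\theta+1)=\Omega$ and $f_\theta(\theta)=\Omega-\gamma$. The entry to $s$ costs $x\mapsto2\Omega x$, and the entry to $P_{\rm white}$ has constant cost $3\Omega+1$. All cost functions are affine.

Every NE has a regular outcome. Indeed, each player can ensure a cost of at most $3\Omega+1+n<4\Omega$. So no edge of cost $M$ is used, and at most one player enters $s$. If nobody entered $s$, a player could lower its cost to $3\Omega$ by doing so. The entries thus cost $C=2\Omega+N(3\Omega+1)$ in total.

Suppose that there is a tiling. Use the strategies of Lemma 11 after the first step. The inspector pays $3\Omega$, and would pay more on the other entry. A crowd player pays less than $4\Omega$, and would pay $4\Omega$ on the other entry. Later deviations are not profitable by Lemma 11. So this is an NE, and $\mathsf{worst}\ge C+\Omega$.

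Suppose that there is no tiling, and consider any NE. If the inspector took the final exit, its debt would be $\Omega>f_\theta(\theta)$ in every inspector state. By (†) all tests would be passed, contradicting Lemma 10. So it leaves alone through a test, and pays at most $\Omega-\gamma$ there. The social cost is at most $C+\Omega-\gamma+Nn<C+\Omega$.

Hence $\mathsf{worst}\ge C+\Omega$ if, and only if, there is a tiling.

To pass to the ratio we compute $\mathsf{opt}$. After its entry, a player pays at least $\gamma$ from $s$, and at least $1$ from $P_{\rm white}$. A play in which $j$ players enter $s$ therefore costs at least
$$2\Omega j^2+\gamma j+(n-j)(3\Omega+2).$$
This is smallest for $j=1$, where it equals $C+\gamma+N$. That cost is achieved if the inspector takes the test of $s$ and the crowd players take the escape one at a time. So we may take $r=(C+\Omega)/(C+\gamma+N)$. ∎

*Proof of Theorem 8(2).* Let
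$$\beta=Kn,\qquad \Omega=K(n\beta+n),\qquad M=\beta+\Omega+1,\qquad f_\theta=\mathrm{step}_\theta(0,\Omega).$$
The entries to $s$ and $P_{\rm white}$ cost $\mathrm{step}_1(\beta,M)$ and $\mathrm{step}_N(\beta,M)$. The play used above for $\mathsf{opt}$ shows that $n\beta\le\mathsf{opt}\le n\beta+N$.

The other players always leave room on one entry, so each player can achieve a cost of at most $\beta+\Omega<M$. Hence every NE has a regular outcome.

If there is a tiling, Lemma 11 again gives an NE, since changing entries costs $M$. Its social cost is at least $\Omega\ge K\cdot\mathsf{opt}$. If there is none, the previous argument shows that in every NE the inspector leaves alone through a test, which now costs $0$. Then $\mathsf{worst}\le n\beta+Nn\le(1+1/K)\,\mathsf{opt}$. ∎

**Remark 12.** The underlying graph of these arenas depends only on $\Theta$. Let $\Theta$ encode a machine that counts to $2^N$ on its $N$ cells before accepting. By Lemma 10, on this fixed graph every worst equilibrium lasts at least $2^{n-1}$ steps.

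Edges of cost zero are essential here. If $f_e(1)\ge1$ for every edge except the loop on $\mathsf{tgt}$, then equilibria last at most $|V|\cdot\max_e f_e(n)$ steps. By Theorem 1, the problems of Theorem 8(1) are then in NEXPTIME.

## 5 Best Nash equilibria

**Theorem 13.** *Given a dynamic NCG and an integer $B$, deciding whether $\mathsf{best}\le B$ is NEXPTIME-complete. So is deciding whether $\mathsf{best}\le r\cdot\mathsf{opt}$ for a given rational $r$.*

### 5.1 Shortening equilibria

Let $Y=|V|\cdot\max_e f_e(n)$. No player pays more than $Y$ in an NE, since it could follow a simple path. The *abstraction* of a configuration is the number of players in each state. There are at most $A=(n+1)^{|V|}$ abstractions.

**Lemma 14.** *For every NE there is an NE in which no player pays more, and in which all players reach $\mathsf{tgt}$ within $(nY+1)A+n(nA+|V|)$ steps.*

The idea is that a very long outcome contains a loop on which everybody can wait for free. The players can then leave one by one, each at the price it would pay if it were alone.

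*Proof.* Let $\rho$ be the outcome, and assume that it lasts more than $(nY+1)A$ steps. In at most $nY$ steps does anybody pay a positive amount. So one of the first $nY+1$ blocks of $A$ steps has no payment. It contains times $t_1<t_2\le t_1+A$ whose configurations have the same abstraction.

*Waiting for free.* Call a player *active* if it is not in $\mathsf{tgt}$ at time $t_1$. The same players are outside $\mathsf{tgt}$ at time $t_2$. Choose a permutation $\pi$ of the active players such that Player $i$ is, at time $t_2$, where Player $\pi(i)$ is at time $t_1$.

The *route* of $i$ is obtained by concatenating the paths that Players $i,\pi(i),\pi^2(i),\dots$ follow between $t_1$ and $t_2$. It is periodic, with period at most $nA$. If all active players follow their routes, the loads between $t_1$ and $t_2$ repeat forever, so nobody pays. Since cost functions are non-decreasing, this remains true when some players are removed.

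Let $d(v)$ be the least cost of a path from $v$ to $\mathsf{tgt}$ when each edge $e$ costs $f_e(1)$. Let $h(v)$ be the least number of edges of such a cheapest path. A player in $v$ pays at least $d(v)$ in any continuation. Every edge $e=(u,v)$ of a route has $f_e(1)=0$, so $d(u)\le d(v)$. As routes are periodic, $d$ is constant on each route.

*Leaving one by one.* Define a play $\rho'$ that agrees with $\rho$ until $t_1$, after which the active players follow their routes. Among the states on the routes of the remaining active players, pick a state $v$ that minimizes $h$, and a player whose route contains $v$. This player is in $v$ within $nA$ steps. From there it follows a cheapest path with $h(v)$ edges.

Every later state of this path has a smaller value of $h$, so it lies on no remaining route. The player is therefore alone on each edge of the path, and pays exactly $d(v)$. When it has arrived we repeat with the others. This takes at most $n(nA+|V|)$ steps in total.

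*The new play is an equilibrium outcome.* We check the condition of Theorem 1(2). From time $t_1$ on, a player in state $v$ has debt $d(v)$ in $\rho'$, and no deviation costs less. Before time $t_1$, the moves of $\rho'$ are those of $\rho$, and no debt has increased. ∎

Lemma 14 gives the upper bounds of Theorem 13. We guess a play of the stated length, which has exponential size. We then check the condition of Theorem 1(2), and compare the social cost with $B$ or with $r\cdot\mathsf{opt}$. By Theorem 1(3), this takes exponential time.

### 5.2 The price of stability

For the lower bound, leaving through a test must be cheap for the inspector but expensive for society. We achieve this by leading the tests into a busy road.

Take an instance of Fact 9(2), and let
$$\Omega=(N+1)(N+3),\qquad G=5\Omega,\qquad D=G^3(G-1)/2,\qquad M=D+G,\qquad n=N+1+G^2 .$$
We use the core with $f_\theta=\mathrm{step}_\theta(0,\Omega)$ and $f_{\rm fin}=\mathrm{step}_1(2,\Omega)$, which satisfy (3). Edges between inspector states now cost $1$. The last edges of the tests now lead to a new state $\mathit{road}$. We add a state $\mathit{queue}$ and the following edges.

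| Edge | Cost |
|---|---|
| $\mathsf{src}\to s$ | $\mathrm{cap}_1$ |
| $\mathsf{src}\to P_{\rm white}$ | $\mathrm{cap}_N$ |
| $\mathsf{src}\to\mathit{queue}$ | $\mathrm{cap}_{G^2}$ |
| $\mathit{queue}\to\mathit{queue}$ | $G$ |
| $\mathit{queue}\to\mathit{road}$ | $\mathrm{cap}_G$ |
| $\mathit{road}\to\mathsf{tgt}$ | $\mathrm{step}_G(0,1)$ |

Suppose that nobody pays $M$. Then the play is regular, $G^2$ players enter the queue, and at most $G$ leave it per step. Say that the queue runs *at full rate* if $G$ of its players are in $\mathit{road}$ at each time $2,\dots,G+1$. Its players pay $D$ in total for waiting if it runs at full rate, and at least $D+G$ otherwise. Hence $\mathsf{opt}\ge D$.

Moreover $\mathsf{opt}\le D+2\Omega$. To see this, run the queue at full rate, send the inspector through $I_\star$ and $\mathit{fin}$ at cost $4$, and let the crowd players take the escape one at a time.

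**Lemma 15.** *If there is a tiling of width $N$ and height at most $N$, then $\mathsf{best}\le D+2\Omega$. If there is no tiling of width $N$, then $\mathsf{best}\ge D+G-2$.*

*Proof.* Given a tiling of height $h\le N$, combine the strategies of Lemma 11 with blind strategies that run the queue at full rate. The inspector pays $h(N+3)+(N+1)+2\le\Omega$. The crowd pays $N(N+1)/2\le\Omega$ in total.

Changing entries costs $M$. By Lemma 11, neither the inspector nor a crowd player gains by a later deviation. A queue player pays $M$ if it leaves earlier, and pays more for waiting if it leaves later. So this is an NE, of social cost at most $D+2\Omega$.

Conversely, consider an NE of social cost less than $D+G-2$. Nobody pays $M$, so the outcome is regular and the queue runs at full rate. Suppose that the inspector leaves through a test. It is then in $\mathit{road}$ at some time $t\ge4$, and has paid $t-4$ between inspector states.

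- If $t\le G+1$, then $G+1$ players pay $1$ on $\mathit{road}\to\mathsf{tgt}$.
- If $t\ge G+2$, then the inspector has paid at least $G-2$.

Both cases contradict the bound on the social cost. So the inspector takes the final exit, and its debt is at least $2$ in every inspector state. By (†), a failed test would let it finish at cost at most $1$. Hence all tests are passed, and Lemma 10 gives a tiling. ∎

*Proof of Theorem 13.* The upper bounds were shown in Section 5.1. Lemma 15 gives hardness of the first problem, with $B=D+2\Omega$.

For the second problem let $r=1+2\Omega/D$. If there is a tiling of height at most $N$, then $\mathsf{best}\le rD\le r\cdot\mathsf{opt}$. If there is no tiling, then
$$r\cdot\mathsf{opt}\ \le\ D+4\Omega+4\Omega^2/D\ \le\ D+4\Omega+1\ <\ D+G-2\ \le\ \mathsf{best},$$
because $D\ge4\Omega^2$ and $\Omega\ge15$. ∎

## 6 Conclusion and future works

With piecewise-affine costs and a binary number of players, evaluating some, the best and the worst pure Nash equilibrium of a dynamic NCG corresponds to PSPACE, NEXPTIME and EXPSPACE respectively. The exponential-space algorithm of [4] is thus optimal for the price of anarchy, and can be improved for the price of stability.

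Our lower bounds have limits. Theorems 3(2), 8(2) and 13 use step functions, and we do not know whether they hold for affine costs. The incentives in Section 3 are exponentially small compared with the players' costs, so that section says nothing about equilibria that are approximate in the multiplicative sense. The threats in Sections 4 and 5 are not credible, so those reductions do not transfer to subgame-perfect equilibria. Finally, we have not determined how well the price of stability can be approximated.

## References

[1] G. Avni, T. A. Henzinger, O. Kupferman. Dynamic resource allocation games. *Theoretical Computer Science* 807, 2020.

[2] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38, 1989.

[3] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21, 1992.

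[4] N. Bertrand, N. Markey, S. Sadhukhan, O. Sankur. Dynamic network congestion games. *FSTTCS 2020*, LIPIcs 182, 40:1–40:16. arXiv:2009.13632.

[5] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior* 70, 2010.

[6] J.-Y. Cai, M. Furst. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science* 2, 1991.

[7] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[8] A. Fabrikant, C. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. *STOC 2004*.

[9] A. Goeminne, N. Markey, O. Sankur. Non-blind strategies in timed network congestion games. *FORMATS 2022*. arXiv:2207.01537.

[10] S. Göller, M. Lohrey. Branching-time model checking of one-counter processes. *STACS 2010*. arXiv:0909.1102.

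[11] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

[12] A. Ismaili. The complexity of sequential routing games. arXiv:1808.01080, 2018.

[13] M. L. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems* 39, 2005.

[14] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

[15] H. Sperber. How to find Nash equilibria with extreme total latency in network congestion games? *Mathematical Methods of Operations Research* 71, 2010.

## A Proofs of Section 3

*Proof of Theorem 3(1).* By Theorem 1(1), a blind profile that minimizes $\psi$ among those reaching $\mathsf{tgt}$ is an NE.

Consider the graph whose vertices give the number of players in each state. A move in this graph is a vector of loads $(x_e)_{e\in E}$, and has weight $\sum_e\sum_{i\le x_e}f_e(i)$. Vertices, moves and weights have polynomially many bits. Minimizing $\psi$ means finding a path of least weight from the vertex with all players in $\mathsf{src}$ to the vertex with all players in $\mathsf{tgt}$. Such a path can be chosen with at most $(n+1)^{|V|}$ moves.

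By Savitch's theorem [11], one can decide in polynomial space whether a vertex has a path to the target within given bounds on weight and length. Binary search then gives its lexicographically least pair (weight, length). At each vertex we take the first move that starts a path realizing this pair. This generates one fixed optimal path, move by move, in polynomial space. Summing $x_ef_e(x_e)$ along it gives the social cost.

To obtain individual paths, rank the players within each state. In each step, the players of a state are assigned to its outgoing edges by increasing rank, following a fixed order of the edges. The players arriving in a state are ranked by incoming edge, and then by former rank. To print the path of Player $i$, we generate the optimal path again, storing only the current state and rank of that player. ∎

*Proof of Lemma 4.* We may assume that $\Phi=\exists x_1\forall x_2\cdots\exists x_{\nu-1}\forall x_\nu\,\varphi$, with $\varphi$ in conjunctive normal form. For bit strings $u$ of length at most $\nu$, define $b(u)\in\mathbb F_2$ by
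$$b(u)=\varphi(u)\ \text{ if } |u|=\nu,\qquad b(u)=1+b(u0)\,b(u1)\ \text{ otherwise}.$$
Two levels of NAND gates compute an OR of ANDs, so $b(\varepsilon)$ is the truth value of $\Phi$.

*A long word that evaluates $\Phi$.* For distinct $i,j\in\{1,2,3\}$, let $E_{ij}$ be the map of $\mathbb F_2^3$ that adds $z_j$ to $z_i$, and let $k$ be the third index. We define a word $w(u,i,j)$ of length $5^{\nu-|u|}$, whose letters are such maps or the identity.

If $|u|=\nu$, the word is $E_{ij}$ when $\varphi(u)=1$, and the identity otherwise. If $|u|<\nu$, it is
$$w(u0,k,j)\;w(u1,i,k)\;w(u0,k,j)\;w(u1,i,k),$$
followed by $5^{\nu-|u|-1}$ copies of $E_{ij}$.

By induction, applying $w(u,i,j)$ from left to right adds $b(u)z_j$ to $z_i$ and changes nothing else. Indeed, the four blocks add $b(u0)b(u1)z_j$ to $z_i$, and the odd number of copies of $E_{ij}$ adds $z_j$. So $w=w(\varepsilon,1,2)$ maps $(0,1,0)$ to a vector whose first coordinate is the truth value of $\Phi$.

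The letter of $w$ at position $r<5^\nu$ can be computed in logarithmic space from the $\nu$ digits of $r$ in base $5$. We scan them from the most significant one, updating $(i,j)$. If we meet a digit $4$, the letter is the current $E_{ij}$. Otherwise we evaluate $\varphi$ on the parities of the digits.

*Digits from residues.* Let $p_1,\dots,p_{3\nu}$ be the first primes, and let $\Pi>5^\nu$ be their product. For $a<p_s$, let $c_s(a)\in[0,\Pi)$ be congruent to $a$ modulo $p_s$ and to $0$ modulo the other primes. Then
$$r=S-y\Pi,\qquad\text{where } S=\sum_s c_s(r\bmod p_s)$$
and $y<3\nu$ is the largest integer with $y\Pi\le S$.

We compute in polynomial time a table of all the numbers $c_s(a)$ and $y\Pi$ in base $5$. Given this table and access to the residues of $r$, any digit of $S$ is obtained by column addition, with a carry of at most $3\nu$. The comparisons and the subtraction need a constant number of further pointers. So the digits of $r$ can be computed in logarithmic space.

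*The graph.* We now have a deterministic machine with polynomially many configurations that queries residues of $r$. It outputs the letter of $w$ at position $r$, and says whether $r=5^\nu-1$. Using a step counter, we make it run for exactly $\ell$ steps whatever the answers are, with $\ell$ polynomial and no query in the last step.

The non-terminal vertices are the pairs of a configuration and a vector $z\in\mathbb F_2^3$. A step without a query gives one arc, which is always open. A query for $r\bmod p_s$ gives one arc for each answer $a$. That arc is open in phase $j$ exactly when $\lfloor j/\ell\rfloor\equiv a\pmod{p_s}$, so it has period $\ell p_s$.

The last step applies the letter to $z$. It then restarts the machine, unless $r=5^\nu-1$. In that case it leads to $q_{\rm yes}$ if $z_1=1$, and to $q_{\rm no}$ otherwise. The vertex $q_0$ is a fresh copy of the initial configuration paired with $(0,1,0)$.

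In phases $r\ell,\dots,r\ell+\ell-1$, the run simulates the machine on $r$. It therefore reaches the correct terminal vertex after $T=\ell\cdot5^\nu$ phases. ∎
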